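# Level statistics of critical power-law banded matrices: Equivalence to a Fermi gas at large bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the periodic Gaussian ensemble of complex Hermitian critical power-law banded matrices as $N\to\infty$ at a fixed, sufficiently large bandwidth $b$. The relative entropy of its spectrum with respect to the Moshe–Neuberger–Shapiro Fermi gas is shown to be at most $b^{-1-\theta}$ per level, with $\theta>0$. Consequently, at most energies and on windows much longer than the Thouless scale, the levels are close in total variation to the determinantal process with the sin/sinh kernel, with an error that vanishes as $b\to\infty$. This establishes, in distribution, the large-bandwidth equivalence of the two ensembles proposed by Kravtsov and Muttalib. The entropy bound also holds for parametric spectra under an additive GUE perturbation.

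---

At an Anderson transition, energy levels are expected to repel at short distances and yet have a number variance linear in the length of the window. Three matrix ensembles have been proposed as models of this behavior:

- (a) the ensemble of Moshe, Neuberger and Shapiro (MNS), whose levels are free fermions at positive temperature [1];
- (b) critical power-law banded matrices [2];
- (c) invariant matrices with log-squared confinement [3].

Ensembles (a) and (c) are solvable, but their eigenvectors are Haar distributed. Ensemble (b) has independent entries and is the standard model of multifractal eigenvectors, but no closed formula for its level density is available. Kravtsov and Muttalib [4] argued that the three form one universality class when multifractality is weak. Kanzieper [5], having solved the parametric problem for invariant ensembles, asked whether they also respond alike to a perturbation.

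Two lines of work bear on these questions.

(i) Ref. [4] observes that (a) is an average of banded ensembles over the eigenvalues of a unitary matrix, and that (b) corresponds to equally spaced eigenvalues. A sigma-model calculation of the two-level function suggests that the average is immaterial at large bandwidth. Numerical results agree closely with the Fermi gas [6].

(ii) On the rigorous side, the local statistics of (a) are known [7,8]. For power-law banded matrices, Fan, Yang and Yin [9] prove delocalization and Wigner–Dyson statistics when the bandwidth grows as a suitable power of $N$. Critical statistics require a bandwidth independent of $N$, and we know of no earlier identification of the bulk level process in that regime.

The present work differs from these in three respects. It takes $N\to\infty$ at fixed large bandwidth. It compares entire spectral distributions. It also covers the parametric problem. The proof moves the sites of the banded matrix and compensates by a matrix-dependent unitary rotation, which leaves every eigenvalue in place. The idea of approximate transport comes from Ref. [10], and the use of path polynomials and genus counting from Ref. [11]. The main new ingredient is the telescoping identity (14).

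We first define the ensembles and state the results. Put $\tau=2\pi b/N$ and $\sigma(r)=b/[\pi(b^2+r^2)]$. Given sites $x_1,\dots,x_N$ on a circle of length $N$, let $\gamma_x$ be the law of the Hermitian matrix with independent centered Gaussian entries, circularly symmetric off the diagonal, and variances

$$
S_{jk}=\mathbb E|H_{jk}|^2=\sum_{n\in\mathbb Z}\sigma(x_j-x_k+nN)
=\frac{N^{-1}\sinh\tau}{\cosh\tau-\cos[2\pi(x_j-x_k)/N]}. \tag{1}
$$

Write $\mathcal P_x$ for the law of its spectrum. The choice $x_j=j$ gives the periodic critical banded ensemble, called RME-III in Ref. [4]. We denote its spectral law by $\mathcal P$.

Set $z_j=e^{2\pi i x_j/N}$ and $U=\operatorname{diag}(z_j)$. The density of $\gamma_x$ is proportional to $e^{-Q_U(H)/2}$, where

$$
Q_U(H)=\frac N{\sinh\tau}\Big[(\cosh\tau-1)\|H\|_{\rm HS}^2+\tfrac12\|[U,H]\|_{\rm HS}^2\Big]. \tag{2}
$$

The MNS ensemble is obtained by integrating $e^{-Q_U(H)/2}$ over $U$ with Haar measure and normalizing. We denote its spectral law by $\mathcal Q$.

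Let $D$ denote relative entropy and put $\theta=1/3000$. In all three theorems, $b$ exceeds an absolute constant $b_0$.

**Theorem 1.** *For $b\ge b_0$ and $N\ge N_0(b)$,*

$$
D(\mathcal P\,\|\,\mathcal Q)\le N\,b^{-1-\theta}. \tag{3}
$$

Departures from Wigner–Dyson statistics occur on the Thouless scale, which contains of order $b$ levels. Equation (3) therefore says that the entropy per Thouless window tends to zero as $b\to\infty$.

For $|E|<2$, define

$$
\rho=\frac{\sqrt{4-E^2}}{2\pi},\qquad g=b(4-E^2),\qquad
K_g(s,s')=\frac{\sin\pi(s-s')}{g\,\sinh[\pi(s-s')/g]}. \tag{4}
$$

**Theorem 2.** *Let $b\ge b_0$ and $\theta'=\theta/16$. Restrict two point processes to $[0,b^{1+\theta'}]$: the unfolded levels $N\rho\,(\lambda_j-E)$ under $\mathcal P$, and the determinantal process with kernel $K_g$. Let $\operatorname{dist}_N(E)$ be the total variation distance between their laws. Then*

$$
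\limsup_{N\to\infty}\int_{-2}^2\operatorname{dist}_N(E)\,dE\le b^{-\theta'}. \tag{5}
$$

These windows are long enough to show the critical behavior. In the process (4), an interval of length $s\gg g\log g$ has number variance asymptotic to $s/(\pi g)$ for large $g$.

**Theorem 3.** *Let $b\ge b_0$ and $N\ge N_0(b)$. Put $H_\phi=H_0+\phi H_1$, where $H_1$ is an independent GUE matrix. Let $\widehat{\mathcal P}$ and $\widehat{\mathcal Q}$ be the laws of the family $(\operatorname{spec}H_\phi)_{\phi\in\mathbb R}$ when $H_0$ is banded and MNS, respectively. Then*

$$
D(\widehat{\mathcal P}\,\|\,\widehat{\mathcal Q})\le N\,b^{-1-\theta}.
$$

*In particular, fix finitely many values of $\phi$ and cut $[-2,2]$ into $n=\lceil Nb^{-1-\theta/2}\rceil$ equal windows. For each window, compare the two conditional laws of its levels at these values of $\phi$, given those in the preceding windows. Their total variation distance, averaged over the windows and under $\widehat{\mathcal P}$, is at most $b^{-\theta/4}$.*

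In this sense Kanzieper's question has a positive answer for (a) and (b). For (c) there is an elementary obstruction. In every ensemble the velocities $d\lambda_j/d\phi$ at $\phi=0$ are identically distributed Gaussians, independent of the spectrum. The unfolding that produces (4) in the log-squared ensemble is $E\propto e^{2\pi s/g}$ [3]. Its unfolded velocity variance is therefore proportional to $e^{-4\pi s/g}$, whereas in (a) and (b) it is constant across the window. No rescaling of $\phi$ removes this difference.

We now give the proofs. The letters $C,c$ denote positive absolute constants, $b$ is large, and $N$ is large in terms of $b$. Set

$$
T=b^{1/2000},\qquad M=\lceil T^4\rceil,\qquad \Lambda=T^{11},\qquad p=2\lceil\Lambda\rceil .
$$

Diagonalizing $U$ in the MNS integral gives $\mathcal Q=\int\mathcal P_x\,d\mathcal G(x)$. Here $\mathcal G$ is Gaudin's gas [12], with density proportional to $\prod_{j<k}|z_j-z_k|^2S_{jk}$.

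**Proposition 1.** *Let $\mathcal A$ be the event that, after a rotation and a relabeling, $|x_j-j|\le T$ for every $j$. Then $\log[1/\mathcal G(\mathcal A)]\le CN\log b/(bT)$.*

**Proposition 2.** *If $|x_j-j|\le T$ for every $j$, then $D(\mathcal P\|\mathcal P_x)\le CN/(bT)$.*

*Proof of Theorems 1 and 3.* Rotations and relabelings preserve $\mathcal P_x$. Also $\mathcal Q\ge\mathcal G(\mathcal A)\int\mathcal P_x\,d\mathcal G(x|\mathcal A)$. Convexity of $D$ and the two propositions give $D(\mathcal P\|\mathcal Q)\le CN\log b/(bT)$, which implies (3).

By unitary invariance of $H_1$, the conditional law of $(\operatorname{spec}H_\phi)_\phi$ given $H_0$ depends only on $\operatorname{spec}H_0$. Hence $D(\widehat{\mathcal P}\|\widehat{\mathcal Q})=D(\mathcal P\|\mathcal Q)$. The chain rule and Pinsker's inequality bound the average distance in Theorem 3 by $[D(\mathcal P\|\mathcal Q)/2n]^{1/2}$. ∎

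*Proof of Proposition 1.* We first bound number fluctuations under $\mathcal G$. Put $q=e^{-\tau}$. By the Cauchy determinant and Cauchy–Binet formulas, its density is proportional to

$$
\det\frac1{1-qz_j\bar z_k}
=\sum_{F\subset\{0,1,\dots\},\ |F|=N}q^{\sum_{a\in F}a}\,\big|\det(z_j^a)_{j,\,a\in F}\big|^2 .
$$

This is a mixture of squared Slater determinants indexed by a random set $F$. For $n\ge1$, let $m_\pm$ count those $a\in F$ for which $a\pm n$ is a nonnegative integer outside $F$.

Multiplication by $\sum_jz_j^n$ turns a determinant into a sum of $m_+$ orthogonal ones, so $\mathbb E|\sum_jz_j^n|^2=\mathbb Em_+$. We have $m_+-m_-\le n$. Reversing the move $a\to a+n$ shows that $\mathbb Em_-=q^n\mathbb Em_+$. Thus

$$
\mathbb E\Big|\sum_jz_j^n\Big|^2\le\frac n{1-q^n}\le n+\frac1\tau .
$$

Bound the indicator of an arc $I$ above and below by trapezoids of slope one, and expand these in Fourier series. Rotation invariance and the last estimate show that the number $\#I$ of sites in $I$ satisfies

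$$
\mathbb E(\#I-|I|)^2\le C\big[\log(2+|I|)+|I|/b\big]. \tag{6}
$$

Label the sites in order from a uniformly chosen one. Put $L_0=\lceil bT\rceil$, and let $k\le L_0$ and $2\le a\le b$.

Suppose that $x_{j+k}-x_j>k+a$. For every $y\in(x_j,x_j+1)$, the arc $[y,y+k+a-1]$ then contains fewer than $k$ sites. If instead $x_{j+k}-x_j<k-a$, the arc $[y-1,y+k-a]$ contains more than $k$ sites. Sum over $j$ and integrate over $y$. Each $y$ is counted at most $\#(y-1,y)$ times, so Cauchy–Schwarz and (6) give

$$
\mathbb P(|x_{j+k}-x_j-k|>a)\le C\sqrt T/a. \tag{7}
$$

The pair potential of $\mathcal G$ is $\sum_n\log[1+b^2/(r+nN)^2]$, which is convex on $(0,N)$. Rotate so that $x_0=0$, and put $u_j=x_j-j$. As a function on $\mathbb Z/N\mathbb Z$ modulo constants, $u$ has a log-concave law invariant under shifts of the index.

We use two standard facts [13]. Log-concavity is preserved by marginals and convolutions. A log-concave real variable with $\mathbb P(|Z|>a)\le1/4$ satisfies $\mathbb P(|Z|>ta)\le Ce^{-ct}$. Hence (7) improves to

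$$
\mathbb P(|u_{j+k}-u_j|>a)\le Ce^{-ca/\sqrt T}\qquad(k\le L_0,\ a>0). \tag{8}
$$

The rest is a covering argument of the kind used for Gaussian small balls [14]. For $0\le j<N$, put $j^-=L_0\lfloor j/L_0\rfloor$. Encode $u$ by the successive differences of the integers $\lfloor u_{kL_0}\rfloor$, together with the nearest integers to $2(u_j-u_{j^-})/T$. This code determines every $u_j$ within $T/2$.

An integer variable with mean modulus $m$ has Shannon entropy at most $C\log(2+m)$, and at most $C\sqrt m$ when $m\le1$. By (8), the entropy of the code is at most

$$
CN\log b/L_0+CNe^{-c\sqrt T}\le CN\log b/(bT).
$$

Some code word therefore has probability at least $e^{-CN\log b/(bT)}$. So the function

$$
G(v)=\mathbb P\big(\max(u-v)-\min(u-v)\le T\big)
$$

is at least this large at some $v$. It is log-concave, invariant under index shifts, and unchanged by adding a constant to $v$. The average of all shifts of $v$ is constant, so $G(0)\ge G(v)$. Since $u_0=0$, we have $\mathcal G(\mathcal A)\ge G(0)$. ∎

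For Proposition 2, write $u_j$ for the displacement of site $j$ and interpolate linearly:

$$
x_j(t)=j+tu_j,\qquad |u_j|\le T,\qquad 0\le t\le1 .
$$

Divide the indices into consecutive blocks with lengths between $bT^{12}$ and $2bT^{12}$. We first work in one block, labeled $1,\dots,L$, and suppress $t$. Put

$$
x_{jk}=x_j-x_k,\qquad \kappa=\pi/b,\qquad d_j=b+\min(j,L-j).
$$

In the next two lemmas, $H$ is the $L\times L$ Gaussian matrix with the limiting variances $S_{jk}=\sigma(x_{jk})$. All bounds are uniform in $u$ and $t$. Since $|(\log\sigma)'|\le1/b$, comparison with convolutions of the Cauchy density $\sigma$ gives

$$
S_{jk}\le\frac1b,\qquad \sum_kS_{jk}\le e^{CT/b},\qquad
(S^n)_{jk}\le\frac C{nb}\quad(1\le n\le2M). \tag{9}
$$

For a closed walk $\omega=(i_0,\dots,i_{n-1})$, with subscripts read cyclically, let $H_\omega=\prod_jH_{i_ji_{j+1}}$. Define $S_\omega$ in the same way. Colons denote Wick ordering.

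**Lemma 1.** *Let $\Phi=\sum_\omega k(\omega)\,{:}H_\omega{:}$ be real-valued, where the walks have lengths from $2$ to $2M$ and $|k|\le T^{14}$. For even $m\le2p$,*

$$
\|\Phi\|_m\le\sqrt m\,\|\Phi\|_2+1.
$$

*The same holds if the last factor of each $H_\omega$ comes from an independent GUE matrix $H'$ with entry variance $1/L$.*

*Proof.* Let $3\le r\le m$. By Wick's formula, the $r$th cumulant is a sum over connected gluings of $r$ polygons in which no polygon is glued to itself. Consider a gluing with $e$ edges and $v$ vertices, and put $j=e-v$. Euler's formula gives $j\ge r-2$.

Sum the vertex labels along a spanning tree, using (9), and bound each of the other $j+1$ edges by $1/b$. The gluing contributes at most $2T^{14r}Lb^{-j-1}$.

To count gluings, note that no vertex has degree one. Since $\sum(\deg-2)=2j$, at most $6j$ corners lie at vertices of degree at least three. Every polygon has such a corner, because otherwise connectedness would force $j=0$.

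List the sides beginning at these corners, together with their partners. This list determines the gluing: at a vertex of degree two, the partner of a side is determined by the partner of the preceding side. For fixed polygon lengths there are therefore at most $(2Mr)^{12j}\le b^{j/10}$ gluings.

The modulus of the cumulant is thus at most

$$
(2MT^{14})^r\cdot4T^{12}\sum_{j\ge r-2}b^{-9j/10}\le b^{-r/4}.
$$

The first cumulant vanishes. In the moment–cumulant formula, let $l$ be the number of elements lying in parts of size at least three. Then

$$
\mathbb E\Phi^m\le\sum_l\binom ml(\sqrt m\,\|\Phi\|_2)^{m-l}(mb^{-1/4})^l,
$$

which proves the lemma. ∎

We next construct the rotation. With $w_n=1-n/M$, define

$$
A_{aa'}=\sum_{n=1}^{M-1}w_n\sum_{\substack{i_0=a,\ i_{2n}=a'\\ i_0,\dots,i_{2n}\ \text{distinct}}}
u_{i_n}H_{i_0i_1}\cdots H_{i_{2n-1}i_{2n}},
\qquad \Gamma_{aa'}=h(x_{aa'})A_{aa'}, \tag{10}
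$$

where $h(r)=r/(b+r^2)$. The matrix $A$ is Hermitian with zero diagonal, and $\Gamma$ is anti-Hermitian. The vector field $\xi=[\Gamma,H]$ therefore preserves the spectrum.

Let $\gamma_t$ be the Gaussian density of the block. Put

$$
R=-\frac{\partial_t\gamma_t+\operatorname{div}(\gamma_t\xi)}{\gamma_t},
\qquad Y=\sum_{j,k}\frac{|A_{jk}|^2}{d_j}. \tag{11}
$$

The polynomial $R$ measures how far $\xi$ is from transporting $\gamma_t$ exactly. The quantity $Y$ will control the couplings to other blocks.

**Lemma 2.** $\|R\|_p\le CT^{21/2}\log b$ *and* $\|Y\|_p\le CT^6\log b$.

*Proof.* Let $X=\operatorname{diag}(x_j)$. Up to a constant,

$$
-\log\gamma_t=\tfrac\kappa2\big(b^2\operatorname{Tr}H^2+\operatorname{Tr}X[H,[H,X]]\big).
$$

Rotating $H$ is equivalent to rotating $X$ in the opposite direction. Hence

$$
R=\kappa\operatorname{Tr}\big\{(\operatorname{diag}u+[X,\Gamma])\,[H,[H,X]]\big\}-\operatorname{div}\xi+\text{const}. \tag{12}
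$$

Constants may be ignored, because $\mathbb ER=0$. With $\eta_{aa'}=b/(b+x_{aa'}^2)$, we have

$$
[X,\Gamma]_{aa'}=(1-\eta_{aa'})A_{aa'},\qquad
[H,[H,X]]_{a'a}=\sum_yH_{a'y}H_{ya}(x_a+x_{a'}-2x_y).
$$

Call a closed walk with distinct vertices a cycle, and define

$$
\Sigma_n=\kappa\sum_{\text{cycles of length }2n}
u_{i_n}(x_{i_1}+x_{i_{-1}}-2x_{i_0})\,{:}H_\omega{:}\,.
$$

The term $\operatorname{diag}u$ in (12) contributes $\Sigma_1$. The $n$th term of (10) contributes $w_n$ times the following.

(i) If $y$ is off the path, it closes a cycle of length $2n+2$ rooted at $y$. These terms give $\Sigma_{n+1}$, minus the same sum with the extra factor $\eta_{i_1i_{-1}}$.

(ii) If $y$ is on the path, the Wick-ordered product is a closed walk of length $2n+2$ that visits its root twice.

(iii) The products in (ii) have contractions only when $y$ is next to an end of the path. Contracting the doubled edge leaves a cycle of length $2n$, with $u$ at the vertex opposite the surviving endpoint. We root the cycle at that endpoint. For $n=1$ there is also a double contraction, which is constant.

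(iv) In $\operatorname{div}\xi=\sum_{a,y}\partial\xi_{ay}/\partial H_{ay}$, differentiating the explicit factor $H$ gives zero, since $\Gamma_{aa}=0$. Self-avoidance allows the derivative to hit only the first edge of a path in $\Gamma H$, or the last edge in $H\Gamma$. The two contributions are equal, and the contribution to $-\operatorname{div}\xi$ is

$$
-2\sum_{\text{cycles of length }2n}u_{i_n}H_\omega\sum_{a\notin\omega}h(x_{ai_0}).
$$

Together, (iii) and (iv) give ${:}H_\omega{:}$ the coefficient $u_{i_n}[\beta_\omega(i_0,i_1)+\beta_\omega(i_0,i_{-1})]$, where

$$
\beta_\omega(i,j)=\sum_{a\notin\omega}\Big[\kappa S_{aj}(1-\eta_{ai})(x_{aj}+x_{ij})-h(x_{ai})\Big].
$$

We claim that

$$
|\beta_\omega(i,j)-\kappa x_{ij}|\le C\log b\;\frac{b+|i-j|}{d_j}. \tag{13}
$$

To see this, restore the at most $2M$ omitted indices. Drop $\eta$, using $\sum_a\eta_{ai}\le C\sqrt b$. Then replace the sums by integrals over $[0,L]$, which costs at most $CT$ times the total variation of each summand. The combined error is $O(T^{13}b^{-1/2})$, smaller than the right side of (13). What remains of $\beta_\omega(i,j)$ is

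$$
\kappa x_{ij}\big[1+O(b/d_j)\big]+J_b(j)-J_{\sqrt b}(i),
\qquad J_m(j)=\frac12\log\frac{m^2+(L-j)^2}{m^2+j^2}.
$$

If $\min(j,L-j)\ge b+2|i-j|$, the mean value theorem bounds the difference of the two logarithms by $C(b+|i-j|)/d_j$. Otherwise $(b+|i-j|)/d_j\ge1/2$, and each logarithm is $O(\log b)$. This proves (13).

The main term $\kappa x_{ij}$ in (13) produces exactly $-\Sigma_n$. The sum therefore telescopes:

$$
R=\Sigma_1+\sum_{n=1}^{M-1}w_n(\Sigma_{n+1}-\Sigma_n)+\sum_{l=1}^3R_l
=\frac1M\sum_{n=1}^M\Sigma_n+\sum_{l=1}^3R_l. \tag{14}
$$

Here $R_1$ collects the terms with $\eta$ in (i), $R_2$ the terms (ii), and $R_3$ the errors in (13).

No walk in (14) repeats a directed edge. Wick monomials with different edge sets are orthogonal, and each has squared norm $S_\omega$. For our walks, the edge set determines the walk up to rotation. Thus, for walks of one length $m$,

$$
\Big\|\sum_\omega k(\omega)\,{:}H_\omega{:}\Big\|_2^2\le m\sum_\omega k(\omega)^2S_\omega. \tag{15}
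$$

The coefficients in $R_1$ and $R_2$ are at most $CT^{13}$, with an additional factor $\eta$ in $R_1$. For walks of length $2n+2$, (9) gives

$$
\sum_\omega\eta_{i_1i_{-1}}^2S_\omega\le CLb^{-3/2},\qquad
\sum_{\omega\ \text{revisiting its root}}S_\omega\le CnLb^{-2}.
$$

It follows that $\|R_1\|_2^2+\|R_2\|_2^2\le CT^{46}b^{-1/2}\le1$.

For $R_3$, use (13), (15) and $S_{ij}(b+|i-j|)^2\le Cb$. The remaining edges are summed with (9), giving

$$
\|R_3\|_2^2\le CM^2T^2\log^2b\sum_j\frac b{d_j^2}\le CT^{10}\log^2b .
$$

For $\Sigma_n$ we keep the cross terms between rotations. Let $r_j=\kappa|x_{i_ji_{j+1}}|$. Then

$$
\|\Sigma_n\|_2^2\le4T^2\sum_{j=0}^{2n-1}\sum_\omega r_0r_jS_\omega .
$$

The term $j=0$ is at most $CL/b$, because $\kappa^2x_{ik}^2S_{ik}\le\kappa$. Every other term is at most

$$
\operatorname{Tr}\big(\widetilde SS^{j-1}\widetilde SS^{2n-1-j}\big),\qquad
\widetilde S_{ik}=\frac{|x_{ik}|}{b^2+x_{ik}^2}.
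$$

The entries of $\widetilde S$ are at most $1/b$, and its row sums are at most $C\log b$. Apply the last bound in (9) to the larger power of $S$; for $n=1$, use the entry bound on $\widetilde S$. The trace is at most $CL\log^2b/(nb)$. Hence $\|\Sigma_n\|_2^2\le CT^{14}\log^2b$, uniformly in $n$.

The $\Sigma_n$ are mutually orthogonal, so averaging them in (14) divides this variance bound by $M$. Altogether, $\|R\|_2\le CT^5\log b$. All coefficients of $R$ are at most $T^{14}$, and Lemma 1 gives the first assertion.

For the second, (9) gives $\mathbb EY\le CMT^2\sum_jd_j^{-1}\le CT^6\log b$. Conditionally on $H$, the variable

$$
\Phi=\sqrt L\sum_{j,k}\Big(\frac1{2d_j}+\frac1{2d_k}\Big)^{1/2}A_{jk}H'_{kj}
$$

is a centered real Gaussian of variance $Y$. Hence $\|\Phi\|_{2p}\ge c\sqrt p\,\|Y\|_p^{1/2}$ and $\|\Phi\|_2^2=\mathbb EY$. Lemma 1 finishes the proof. ∎

*Proof of Proposition 2.* Keep the field (10), but define $R$ by (11) with the true variances (1). Within a block, these variances and their $t$-derivatives converge to the limiting ones as $N\to\infty$, uniformly in $u$ and $t$. The coefficients and moments of $R$ and $Y$ converge as well. By Lemma 2, the function $Z_t=|R|+Y$ satisfies

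$$
\|Z_t\|_{L^p(\gamma_t)}\le\Lambda/e.
$$

We first treat a diagonal block. Starting from $H(0)\sim\gamma_0$, solve $\dot H=[\Gamma,H]$. The flow preserves the norm and so exists for all $t\in[0,1]$. It has the form $H(t)=W_tH(0)W_t^*$, where $\dot W=\Gamma W$ and $W_0=1$. The density $\nu_t$ of $H(t)$ satisfies

$$
\frac d{dt}\log\frac{\nu_t}{\gamma_t}(H(t))=R(t,H(t)).
$$

Call the block good if $\int_0^1Z_t(H(t))\,dt\le\Lambda$. Until the integral reaches $\Lambda$, the density ratio is at most $e^\Lambda$. Stopping at that time and applying Markov's and Jensen's inequalities gives

$$
\mathbb P(\text{bad})\le\Lambda^{-p}e^\Lambda\int_0^1\|Z_t\|_{L^p(\gamma_t)}^p\,dt\le e^{\Lambda-p}\le e^{-\Lambda}.
$$

On a bad block, replace $W_t$ by the identity and $A,\Gamma,Y$ by zero. The density of the resulting block is $f_1+f_2$, where $f_1\le e^\Lambda\gamma_1$ and $f_2=\mathbf1_{\rm bad}\gamma_0$. By convexity, its entropy relative to $\gamma_1$ is at most

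$$
\log2+\Lambda+\mathbb E\big[\mathbf1_{\rm bad}\log(\gamma_0/\gamma_1)\big]
\le\log2+\Lambda+CL^2e^{-\Lambda/2}\le2\Lambda. \tag{16}
$$

Do this independently in all blocks, and let $W_t$ now denote the direct sum of the rotations. Conjugating the full matrix by $W_1$ preserves its spectrum. It remains to estimate the entropy of the couplings between blocks.

Condition on the original diagonal blocks, which fixes $W_t$. The off-diagonal part $V$ is still Gaussian. Let $U_t=\operatorname{diag}(e^{2\pi ix_j(t)/N})$. Let $\mathsf Q_t$ be the operator representing the form (2), with $U=W_t^*U_tW_t$, on Hermitian matrices with zero diagonal blocks. The conditional entropy of $W_1VW_1^*$ relative to the target Gaussian is

$$
\tfrac12\operatorname{Tr}(\Theta_1-1-\log\Theta_1),\qquad
\Theta_t=\mathsf Q_0^{-1/2}\mathsf Q_t\mathsf Q_0^{-1/2}. \tag{17}
$$

In the frame rotated by $W_t$, the derivative of the form is

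$$
\frac N{\sinh\tau}\operatorname{Re}\big\langle[U_t,V],[\Delta,V]\big\rangle,
\qquad \Delta=\dot U_t+[U_t,\Gamma].
$$

Here $|\Delta_{jj}|\le2\pi T/N$, and $|\Delta_{jk}|\le2\pi|A_{jk}|/N$ for $j\ne k$.

Put $\mathsf B_t=\mathsf Q_t^{-1/2}\dot{\mathsf Q}_t\mathsf Q_t^{-1/2}$. In this frame it is the symmetric part of $P_U^*P_\Delta$, where

$$
P_UV=\sqrt{N/\sinh\tau}\;[U_t,\mathsf Q_t^{-1/2}V],\qquad
P_\Delta V=\sqrt{N/\sinh\tau}\;[\Delta,\mathsf Q_t^{-1/2}V].
$$

Equation (2) gives $\|P_U\|\le\sqrt2$. Also, $\|P_\Delta\|_{\rm HS}^2$ equals $(N/\sinh\tau)\,\mathbb E\|[\Delta,V]\|_{\rm HS}^2$ for a Gaussian $V$ with the variances (1) at time $t$. The sum of $S_{jk}$ over $k$ outside the block of $j$ is at most $Cb/d_j$. Therefore

$$
\|\mathsf B_t\|_{\rm HS}^2\le C\sum_{\text{blocks }B}(Y_B+T^2\log b). \tag{18}
$$

These operators are direct sums over pairs of blocks. On the summand belonging to $B,B'$, the bounds $S_{jk}\le1/b$ and $\|A\|_{\rm HS}^2\le2LY$ give

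$$
\|\mathsf B_t\|\le Cb^{-1/2}T^6\,(T^2+Y_B+Y_{B'})^{1/2}.
$$

Since $\int_0^1Y_B\,dt\le\Lambda$ in every block, this bound has integral less than one. Gronwall's inequality on each summand gives $e^{-1}\le\Theta_t\le e$. Consequently, (17) is at most

$$
C\|\Theta_1-1\|_{\rm HS}^2\le C\int_0^1\|\mathsf B_t\|_{\rm HS}^2\,dt .
$$

By (18), this is at most $C\Lambda$ times the number of blocks.

The chain rule, convexity and (16) now bound the entropy of the rotated matrix relative to $\gamma_{x(1)}$ by $C\Lambda N/(bT^{12})=CN/(bT)$. Its spectrum has law $\mathcal P$, and passing to spectra cannot increase relative entropy. ∎

Theorems 1 and 3 are now proved. To pass from global entropy to individual windows, we need two facts about determinantal processes with trace-class kernels $0\le\mathsf K\le1$. The number of points is a sum of independent Bernoulli variables whose means are the eigenvalues of $\mathsf K$ [15]. If $\mathsf K_1\le\mathsf K_2$, the processes can be coupled so that the first is contained in the second [16].

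In particular, suppose $\|\mathsf K-\mathsf K'\|\le\epsilon\le1$. The chain of positive contractions

$$
\mathsf K\ \ge\ (1-\epsilon)\mathsf K\ \le\ (1-\epsilon)\mathsf K+|\mathsf K-\mathsf K'|\ \ge\ (1-\epsilon)\mathsf K'\ \le\ \mathsf K' \tag{19}
$$

couples the two processes. The size of their symmetric difference is at most the sum of the absolute differences of successive point counts. Its mean is at most $C(\epsilon\operatorname{Tr}\mathsf K+\|\mathsf K-\mathsf K'\|_1)$, where $\|\cdot\|_1$ is the trace norm.

*Proof of Theorem 2.* Let

$$
\mathcal N=-N^{-1}\partial_\lambda^2+N\lambda^2/4-1/2=\mathsf a^*\mathsf a,
\qquad \lambda=(\mathsf a+\mathsf a^*)/\sqrt N .
$$

The Harish-Chandra–Itzykson–Zuber and Mehler formulas show that $\mathcal Q$ has density proportional to $\det[e^{-\tau\mathcal N}(\lambda_j,\lambda_k)]$ [1,8]. Let $\Pi$ be the determinantal process with kernel

$$
\mathsf K=\big(1+e^{\tau(\mathcal N-k_0)}\big)^{-1},\qquad \operatorname{Tr}\mathsf K=N .
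$$

Then $e^{\tau k_0}\to e^{2\pi b}-1$ and $\operatorname{Tr}\mathsf K(1-\mathsf K)\le CN/b$.

Conditioning $\Pi$ on having $N$ points gives $\mathcal Q$. This event has probability at least $cN^{-1/2}$, by the local limit theorem for Bernoulli sums. Hence

$$
D(\mathcal P\|\Pi)\le2Nb^{-1-\theta}. \tag{20}
$$

Put $\delta=\theta/8$, $\ell=b^{1+\delta}$ and $\alpha=b^{-2\delta}$. We first approximate $\mathsf K$ by a kernel of finite range.

Write $\mathsf K^{1/2}=f(\mathcal N)$. For $s\ge1$, the finite differences of $f$ obey $|\nabla^sf(k)|\le C_s\tau^se^{-\tau|k-k_0|/2}$. By the oscillator commutation relations, the $j$-fold commutator of $\lambda$ with $f(\mathcal N)$ is a combination of terms

$$
N^{-j/2}\,\mathsf a^{*r}(\nabla^sf)(\mathcal N)\,\mathsf a^{r'},
\qquad r+r'=2s-j,\quad s\le j,
$$

with coefficients depending only on $j$. Each term is a weighted shift. Since $k_0\le2N$ and $N\tau\ge1$, its weights are at most $C_j\tau^je^{-\tau|k-k_0|/4}$. The commutator thus has operator norm at most $C_j\tau^j$ and Hilbert–Schmidt norm at most $C_j\tau^j\sqrt N$.

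Fix a smooth even function $\zeta$, supported in $[-1,1]$ and equal to one near zero. Multiply the kernel of $\mathsf K^{1/2}$ by $\zeta(2N(\lambda-\lambda')/\ell)$, and call the result $\mathsf J$.

For $j\ge2$, the function $(1-\zeta(r))/r^j$ has an integrable Fourier transform. It therefore acts as a bounded multiplier of kernels in both norms. Taking $j$ fixed and large gives

$$
\|\mathsf J-\mathsf K^{1/2}\|+N^{-1/2}\|\mathsf J-\mathsf K^{1/2}\|_{\rm HS}\le C_jb^{-j\delta}\le b^{-3}.
$$

The positive contraction $\mathsf K'=(1+b^{-3})^{-2}\mathsf J^2$ has range at most $\ell/N$. It satisfies $\|\mathsf K-\mathsf K'\|\le b^{-2}$ and $\|\mathsf K-\mathsf K'\|_1\le Nb^{-2}$.

Take $n=\lceil2N/\ell\rceil$ windows $[E_j,E_j+\ell/N]$, where

$$
E_j=-2+y+2j\ell/N,\qquad 0\le j<n,\qquad 0\le y\le2\ell/N .
$$

Under $\mathsf K'$ these windows are independent. In window $j$, choose an event $F_j$ for which $\mathcal P(F_j)-\Pi(F_j)$ equals the total variation distance. Put

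$$
\Xi=\frac1n\sum_j\big[\mathbf1_{F_j}-\Pi(F_j)\big].
$$

Apply (19) with $\epsilon=b^{-2}$. The symmetric difference has mean $O(Nb^{-2})$, which is much smaller than $\alpha n$. All five point counts have variance at most $CN/b$. Bernstein's inequality shows that the symmetric difference exceeds $\alpha n$ with probability at most $Ce^{-c\alpha^2n^2b/N}$. Combining this with Hoeffding's inequality for the independent windows gives

$$
\Pi(\Xi>3\alpha)\le C\exp(-cNb^{-1-6\delta}).
$$

For any event $\Omega$, we have $\mathcal P(\Omega)\log[1/\Pi(\Omega)]\le D(\mathcal P\|\Pi)+\log2$. By (20),

$$
\mathcal P(\Xi>3\alpha)\le Cb^{6\delta-\theta}=C\alpha .
$$

Thus $\mathbb E_{\mathcal P}\Xi\le C\alpha$. Integrating over $y$ yields

$$
\int_{-2}^2d_{\rm TV}\big(\mathcal P|_{[E,E+\ell/N]},\ \Pi|_{[E,E+\ell/N]}\big)\,dE\le Cb^{-2\delta}. \tag{21}
$$

It remains to identify $\Pi$ in one window. Fix $E$ and write $\lambda=E+v/N$. Then $\tau\mathcal N$ converges to $2\pi b(-\partial_v^2+E^2/4)$ on the core $C_c^\infty$, hence in the strong resolvent sense.

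By Mehler's formula, $\mathbf1_{[0,\ell]}e^{-\tau\mathcal N/2}$ converges in Hilbert–Schmidt norm. The operators $e^{\tau\mathcal N}\mathsf K$ are uniformly bounded and converge strongly. So the restriction of $\mathsf K$ to $[0,\ell]$ converges in trace norm, and by (19) the process converges in total variation. The limit kernel is the restriction of the Fourier multiplier

$$
m_1(k)=\Big[1+\frac{e^{2\pi b(k^2-k_F^2)}}{1-e^{-2\pi b}}\Big]^{-1},\qquad k_F=\pi\rho .
$$

In the variable $v=s/\rho$, the kernel (4) is the multiplier

$$
m_2(k)=\frac1{1+e^{\mu(k-k_F)}}-\frac1{1+e^{\mu(k+k_F)}},\qquad \mu=4\pi bk_F .
$$

Both functions are even. For $k\ge0$, the exponents $2\pi b(k^2-k_F^2)$ and $\mu(k-k_F)$ have the same sign and modulus at least $\mu|k-k_F|/2$. They differ by $2\pi b(k-k_F)^2$. Integrating gives

$$
\int|m_1-m_2|\,dk\le Cb^{-2}k_F^{-3},
$$

a bound that also absorbs the second term of $m_2$ and the factor $1-e^{-2\pi b}$.

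Couple both processes to the one with multiplier $\min(m_1,m_2)$. Their total variation distance on $[0,\ell]$ is then at most $C\ell b^{-2}k_F^{-3}$.

If $\rho\ge b^{-\delta/2}$, this distance is at most $Cb^{-1+3\delta}$, and the window contains the unfolded interval $[0,b^{1+\delta/2}]$. The remaining energies have measure at most $Cb^{-\delta}$. Together with (21), this bounds the left side of (5) by $Cb^{-\delta}\le b^{-\theta'}$. ∎

To summarize, at large fixed bandwidth the periodic complex Gaussian critical banded ensemble is close to the MNS Fermi gas in relative entropy per Thouless window. This holds for its static spectrum and for its parametric spectra. At most energies, its local level process is therefore close to the sin/sinh process. We have not optimized the exponents.

The results are asymptotic in $b$ and do not prove an exact identity at any finite bandwidth. We conjecture that one holds: for every $b$, the local process should be determinantal with multiplier $(1+z^{-1}e^{2\pi bk^2})^{-1}$, with $z$ fixed by the true density of states of the banded ensemble. At $E=0$ and small $b$, a formal expansion of this prediction gives the compressibility

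$$
\chi=1-\sqrt2\,\pi b+4\Big(\frac2{\sqrt3}-1\Big)\pi^2b^2+\cdots .
$$

Both coefficients agree with the virial expansion of Ref. [17], in the corrected form given in Ref. [6].

---

[1] M. Moshe, H. Neuberger and B. Shapiro, Phys. Rev. Lett. **73**, 1497 (1994).

[2] A. D. Mirlin, Y. V. Fyodorov, F.-M. Dittes, J. Quezada and T. H. Seligman, Phys. Rev. E **54**, 3221 (1996).

[3] K. A. Muttalib, Y. Chen, M. E. H. Ismail and V. N. Nicopoulos, Phys. Rev. Lett. **71**, 471 (1993).

[4] V. E. Kravtsov and K. A. Muttalib, Phys. Rev. Lett. **79**, 1913 (1997).

[5] E. Kanzieper, *Parametric level statistics in random matrix theory: Exact solution*, Phys. Rev. Lett. **82**, 3030 (1999).

[6] S. Jiricek, M. Hopjan, V. Kravtsov, B. Altshuler and L. Vidmar, arXiv:2506.11675.

[7] K. Johansson, Probab. Theory Relat. Fields **138**, 75 (2007).

[8] K. Liechty and D. Wang, arXiv:1706.06653.

[9] J. Fan, F. Yang and J. Yin, arXiv:2604.12248.

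[10] F. Bekerman, A. Figalli and A. Guionnet, Commun. Math. Phys. **338**, 589 (2015).

[11] O. N. Feldheim and S. Sodin, Geom. Funct. Anal. **20**, 88 (2010); S. Sodin, Ann. of Math. **172**, 2223 (2010).

[12] M. Gaudin, Nucl. Phys. **85**, 545 (1966).

[13] A. Prékopa, Acta Sci. Math. (Szeged) **34**, 335 (1973); C. Borell, Ark. Mat. **12**, 239 (1974).

[14] J. Kuelbs and W. V. Li, J. Funct. Anal. **116**, 133 (1993).

[15] J. B. Hough, M. Krishnapur, Y. Peres and B. Virág, Probab. Surv. **3**, 206 (2006).

[16] A. Goldman, Ann. Appl. Probab. **20**, 90 (2010); R. Lyons, *Determinantal probability: basic properties and conjectures*, Proc. ICM (2014).

[17] V. E. Kravtsov, O. Yevtushenko and E. Cuevas, J. Phys. A **39**, 2021 (2006).
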